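# Optimal Combining of All Hierarchical Models in Factorial Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely an estimator can match the best weighted average of a list of least squares fits. The errors are Gaussian, the design is orthogonal, and the variance is known or estimated from replicates. The list contains the null and full models and is closed under unions and intersections, as holds for the hierarchical models of a balanced factorial design. For every such list, Mallows model averaging attains the minimax regret over all estimators up to a universal constant. This regret is also, up to universal constants, the largest value of an instability measure for penalized model selection. We give a necessary and sufficient condition on such lists for asymptotically optimal combining to be possible. In a balanced design with $\Phi$ factors and $n$ observations, the minimax regret has order $(\sigma^2/n)\sum_T\min\{1,(d_T/\Phi)^{1/2}\}$, where term $T$ has $d_T$ degrees of freedom. It is attained in time polynomial in the number of cells. Without closure under unions, Mallows averaging of $K$ models can have regret of order $K$ when order $\log K$ is attainable.

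*Key words:* model combining, model selection instability, hierarchical models, minimax regret, isotonic regression

## 1 Introduction

When a small change in the data changes the selected model, it is natural to average over models instead. The weights must then be learned from the same data, so some cost of model uncertainty remains. This paper determines that cost for factorial designs and relates it to instability.

Chen, Giannakouros and Yang (2007) proposed instability measures as a guide to combining ANOVA models. They combined the 19 hierarchical models for three factors and the 167 for four. Their risk bound is a multiple of the risk of the best single model, fitted to part of the data, plus terms for variance estimation and for the logarithm of the number of models. Three questions arise from their work. Does instability reflect a difficulty that every method must face? Can all hierarchical models be combined with eight factors, when there are more than $10^{22}$ of them? How close can any method come to the best combination?

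The standard method aimed at the best combination is Mallows model averaging (Hansen, 2007). Wan et al. (2010) gave sufficient conditions for its asymptotic optimality with non-nested models. Bellec (2018) and Peng (2025, 2026) obtained finite-sample bounds and aggregation rates in terms of the number of candidates, and Peng (2025) also found the limit of what can be achieved for all subsets. Cui and Yang (2026) compared the best average with the best single model for non-nested lists.

Mallows averaging is closely related to monotone shrinkage. Beran and Dümbgen (1998, 2010) studied the latter for linearly ordered coefficients and for two-way layouts. Chen, Klusowski and Tan (2023) used the isotonic form to show that stacking improves on selection for suitably separated nested models. The estimator used here is the same construction on a general partial order, and we claim no novelty for it.

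Our contribution is a set of upper and lower bounds that hold list by list, for every orthogonal list closed under unions and intersections. They show that Mallows averaging has minimax regret up to a constant, and that this regret has the order of the worst-case instability of selection. They also characterize when asymptotic optimality is possible.

Section 2 fixes the setting and section 3 defines the instability measure. Section 4 gives the algorithm. The results are stated and discussed in section 5 and summarized in section 6. Proofs are in the appendix.

## 2 Problem Setup

Consider a balanced design with $\Phi\ge2$ factors having $I_1,\dots,I_\Phi\ge 2$ levels. There are $N=\prod_f I_f$ cells, $J\ge2$ replicates and $n=NJ$ observations, with independent $N(0,\sigma^2)$ errors. A term is a set $T$ of factors and has $d_T=\prod_{f\in T}(I_f-1)$ degrees of freedom. A model is hierarchical if it contains all subsets of each of its terms. All models share the grand mean, which we leave out of every risk.

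Choose orthonormal contrasts within each term and divide them by their standard deviation. This gives $p=N-1$ coordinates
$$y=\theta+z,\qquad z\sim N(0,I_p).$$
The risk of an estimator $\delta$ is $R(\theta,\delta)=E\|\delta-\theta\|^2$, with the Euclidean norm. Multiplying by $\sigma^2/n$ converts it to average mean squared error over the cells.

We work in this canonical form, for any $p\ge1$. A model is a set $S\subset\{1,\dots,p\}$, and its fit is $1_Sy$. Products and functions of vectors are taken coordinatewise. Let $\mathcal L$ be the list of models.

*Condition 1:* $\mathcal L$ contains $\emptyset$ and $\{1,\dots,p\}$ and is closed under unions and intersections.

*Condition 2:* The ratio $s^2=\hat\sigma^2/\sigma^2$ either equals 1, or is independent of $y$ with $\nu s^2\sim\chi^2_\nu$ and $\nu\ge\max(3,p)$.

The hierarchical models and the pure error mean square satisfy these conditions. Condition 1 also covers nested models, all subsets, and heredity constraints on orthogonal polynomials or trees.

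A weighted average of the fits equals $wy$, where $w$ lies in the convex hull $\mathcal W$ of $\{1_S:S\in\mathcal L\}$. The risk of the best average and the minimax regret are
$$R^*(\theta)=\min_{w\in\mathcal W}R(\theta,wy),\qquad \mathcal M=\inf_\delta\sup_{\theta\in\mathbb R^p}\{R(\theta,\delta)-R^*(\theta)\}.$$
The infimum is over all estimators, including those that know $\sigma$ and those that are not model averages.

Write $i\preceq j$ if every model containing $j$ contains $i$. Coordinates with $i\preceq j\preceq i$ form a *class*. In a factorial design the classes are the terms. Under Condition 1, $\mathcal L$ consists of all lower sets of $\preceq$. The identity $w=\int_0^11_{\{w>a\}}\,da$ then gives
$$\mathcal W=\{w\in[0,1]^p:\ w_i\ge w_j\text{ whenever }i\preceq j\}.$$
In particular, $\mathcal W$ is preserved by nondecreasing maps of $[0,1]$ into itself.

For $x\in\mathbb R^p$, let $\bar x$ be its projection onto the cone $\{v:v_i\ge v_j\text{ whenever }i\preceq j\}$. The letters $c$ and $C$ denote positive universal constants, which may change from place to place.

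## 3 Instability in Model Selection

Let $\hat S_\lambda$ minimize $\|y-1_Sy\|^2+\lambda|S|$ over $\mathcal L$. With known variance, $\lambda=2$ gives AIC and $\lambda=\log n$ gives BIC.

When the other coordinates are held fixed, coordinate $i$ is selected once $|y_i|$ exceeds some threshold $t_i$. A small perturbation of $y_i$ changes this decision at a rate proportional to the density of $|y_i|$ at $t_i$, and the fitted coefficient then jumps by $t_i$. We measure instability by the product of rate and jump:
$$D_\lambda(\theta)=\sum_iE\big[t_i\{\phi(t_i-\theta_i)+\phi(t_i+\theta_i)\}\big]=E\sum_{i\in\hat S_\lambda}(y_iz_i-1).$$
Here $\phi$ is the standard normal density. The second equality holds because $(y_iz_i-1)\phi(z_i)$ is the derivative of $-y_i\phi(y_i-\theta_i)$. Thus $D_\lambda$ is the search degrees of freedom of Tibshirani (2015). We average it over the penalty:
$$D(\theta)=\int_0^1D_{1/a}(\theta)\,da .$$

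With known variance, $D$ has an unbiased estimator that needs no resampling. Under Condition 1, with $x=y^2$,
$$D(\theta)=2E\sum_B1/\bar x_B,\tag{1}$$
where $B$ runs over the level sets of $\bar x$ whose value $\bar x_B$ exceeds 1.

## 4 Combining All Hierarchical Models

Fix $0\le\varepsilon\le1$. The choice $\varepsilon=0$ gives ordinary Mallows averaging.

**Algorithm**

- *Step 1.* Obtain the ratio $F_T$ of each term's mean square to $\hat\sigma^2$ from the full ANOVA table.
- *Step 2.* Find $\bar F$ minimizing $\sum_{T\ne\emptyset}d_T(F_T-\bar F_T)^2$ subject to $\bar F_T\ge\bar F_{T'}$ whenever $T\subset T'$.
- *Step 3.* Multiply the estimated effects of term $T$ by $\{1-(1+\varepsilon)/\bar F_T\}_+$.

For a general list satisfying Condition 1, the estimator is
$$\delta_\varepsilon=\hat wy,\qquad \hat w=(1-\rho/\bar x)_+,\qquad x=y^2,\qquad \rho=(1+\varepsilon)s^2.$$

**Remarks:**

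(1) By Lemma 1 in the appendix, $\hat w$ minimizes the Mallows criterion $\|y-wy\|^2+2\rho\sum_iw_i$ over all averages of all models in $\mathcal L$.

(2) The same lemma gives $\hat w=\int_0^11_{\hat S_{\rho/a}}\,da$. The estimator is therefore an average of selected models over a range of penalties.

(3) Step 2 is an isotonic regression with fewer than $2^\Phi$ variables and at most $\Phi2^{\Phi-1}$ constraints. Minimum cut methods solve it in polynomial time (Hochbaum and Queyranne, 2003).

## 5 Risk Bounds

### 5.1 The Cost of Model Uncertainty

Define
$$G=\sup_{f\in\mathcal W}E\max_{g\in\mathcal W}\{\langle z,g-f\rangle-\|g-f\|^2\}.$$
This is a localized Gaussian width of the kind used by Chatterjee (2014). It depends only on the list.

**Theorem 1:** Under Conditions 1 and 2,
$$cG\le\mathcal M\le\sup_\theta\{R(\theta,\delta_0)-R^*(\theta)\}\le CG,\qquad cG\le\sup_\theta D(\theta)\le CG.$$
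If the variance is known, then also $R(\theta,\delta_0)-R^*(\theta)\le2D(\theta)$ for every $\theta$.

The theorem places no restriction on the number of models or the size of the effects. It gives instability a meaning beyond the selection rule used to measure it. If $D$ is large at some mean, then every estimator has proportionally large regret at some mean.

Selection cannot match this bound when $G$ is small relative to $p$. Under the prior $\theta\sim N(0,I_p)$, keeping and dropping coordinate $i$ both have posterior loss $1/2+y_i^2/4$. Every selection rule thus has Bayes risk $p$, while the average $y/2$ has Bayes risk $p/2$. The worst-case regret of selection is therefore at least $p/2$.

### 5.2 When Is Asymptotic Optimality Possible

For $t>0$, let
$$Z(t)=\log\sum_{S\in\mathcal L}e^{-t|S|}.$$

**Theorem 2:** Assume Conditions 1 and 2, and let $0<\varepsilon,t\le1$. Then
$$R(\theta,\delta_\varepsilon)\le(1+4\varepsilon)R^*(\theta)+C\varepsilon^{-1}\{1+Z(c\varepsilon^2)\}\quad\text{for all }\theta,\tag{2}$$
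and every estimator $\delta$ satisfies
$$\sup_\theta\{R(\theta,\delta)-(1+ct^2)R^*(\theta)\}\ge ct^2Z(t).\tag{3}$$
Consequently, for a sequence of such problems indexed by $k$ and numbers $r_k\to\infty$, the following are equivalent.

(a) Some sequence of estimators has $R\le R^*+o(R^*+r_k)$ uniformly in $\theta$.

(b) $Z_k(t)=o(r_k)$ for every fixed $t>0$.

(c) The estimators $\delta_{\varepsilon_k}$ have the property in (a) for some $\varepsilon_k\to0$.

Exponential summability conditions have long been used as sufficient conditions in model selection (see, e.g., Shibata, 1981). For closed lists, (b) is sufficient for matching the best average, and no method can do without it.

### 5.3 Factorial Designs

**Theorem 3:** Let $\mathcal L$ be the list of all hierarchical models of the balanced design in section 2.

(a) For any numbers of levels,
$$c\sum_T\min\{1,\sqrt{d_T/\Phi}\}\le G\le C\sum_T\min\{1,\sqrt{d_T/\Phi}\},$$
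where $T$ runs over all sets of factors.

(b) Suppose every factor has two levels. For $0\le\varepsilon\le1$ and all $\theta$,
$$R(\theta,\delta_\varepsilon)\le(1+4\varepsilon)R^*(\theta)+C\frac N{\sqrt\Phi}e^{-c\varepsilon^2\Phi}.$$
For $0\le\varepsilon\le c$, every estimator satisfies
$$\sup_\theta\{R(\theta,\delta)-(1+4\varepsilon)R^*(\theta)\}\ge c\frac N{\sqrt\Phi}e^{-C\varepsilon^2\Phi}.$$

In average mean squared error, the minimax regret has order $\sigma^2/(J\sqrt\Phi)$ for two-level designs. It has order $2^\Phi\sigma^2/n$ when every factor has at least three levels. For two-level designs with $\Phi\to\infty$, part (b) shows that the properties in Theorem 2 hold exactly when $r_\Phi\ge N^{1-o(1)}$.

### 5.4 Lists That Are Not Closed

**Theorem 4:** Let the variance be known. For every $q\ge2$ there is a list of $q+2$ models that contains the null and full models, is closed under intersections, and has $\mathcal M\le24\log q+8$. For this list, Mallows averaging has regret at least $0.9q-C$ at some $\theta$.

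Theorem 1 is thus not a property of the Mallows criterion alone. In particular, it need not survive when models are removed from a closed list.

## 6 Summary and Conclusion

For Gaussian data and orthogonal lists satisfying Conditions 1 and 2, the findings are these:

- Mallows averaging has the smallest possible worst-case regret, up to a universal constant.
- That regret has the same order as the worst-case instability of penalized selection.
- A count of the models by dimension decides whether asymptotically optimal combining is possible.
- All hierarchical models of a balanced factorial design can be combined in polynomial time, with regret of an explicit and optimal order.

The constants have not been optimized, so the results do not rank methods in a particular small experiment. Unbalanced factorial designs are not covered, because their terms are not orthogonal.

## Appendix: Theory and Proof

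Conditions 1 and 2 are assumed except in the proof of Theorem 4. Put $m=\theta^2+1$. For a fixed weight vector $w=1-u$,
$$R(\theta,wy)=\sum_i(u_i^2m_i-2u_i+1).\tag{4}$$

Let $\xi$ have independent coordinates with density $e^{-|t|}/2$. For a random vector $X$, let $G_X$ be defined as $G$ is, with $X$ in place of $z$. For $A,B>0$,
$$\sup_fE\max_g\{A\langle X,g-f\rangle-B\|g-f\|^2\}\le\max(A,A^2/B)\,G_X.\tag{5}$$
This is immediate if $A\le B$. Otherwise, replace $g$ by $f+(B/A)(g-f)$ in the definition of $G_X$.

### Isotonic regression and comparison of noise distributions

We use two standard properties of the projection (Robertson et al., 1988, section 1.3). First, $\langle x-\bar x,1_S\rangle\le0$ for all $S\in\mathcal L$. Second, $x-\bar x$ sums to zero on each level set of $\bar x$.

**Lemma 1:** The set $\{\bar x>\lambda\}$ maximizes $\sum_{i\in S}(x_i-\lambda)$ over $\mathcal L$. If $x\ge0$ and $\rho>0$, then $\min(1,\rho/\bar x)$ minimizes both $\sum(u_i^2x_i-2\rho u_i)$ and $\sum(u_ix_i-\rho\log u_i)$ over $u\in1-\mathcal W$.

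*Proof:* We have $\sum_S(x_i-\lambda)\le\sum_S(\bar x_i-\lambda)\le\sum_i(\bar x_i-\lambda)_+$, with equality at $S=\{\bar x>\lambda\}$. Up to constants, the two objectives equal
$$-\int_0^1k(a)\sum_{i:u_i<a}(x_i-\rho/a)\,da,$$
with $k(a)=2a$ and $k(a)=1$ respectively. The stated vector maximizes the inner sum for every $a\in(0,1)$. ∎

By (4) and Lemma 1, the best average has $u^*=1/\bar m$, and $R^*=\sum_i(1-u_i^*)$.

**Lemma 2:** Let $\eta_i$ be independent and centered, with $Ee^{|\eta_i|/b}\le2$. Let $h_i$ be $L$-Lipschitz functions and let $\psi$ be continuous. Then
$$E\max_{g\in\mathcal W}\Big\{\sum_i\eta_ih_i(g_i)-\psi(g)\Big\}\le E\max_{g\in\mathcal W}\{3bL\langle\xi,g\rangle-\psi(g)\}.$$

*Proof:* This is the contraction argument of Ledoux and Talagrand (1991). By Jensen's inequality we may replace $\eta$ by $\eta-\eta'$, where $\eta'$ is an independent copy. Since $P(|\eta_i-\eta_i'|>t)\le4e^{-t/b}$, we can represent $\eta_i-\eta_i'$ as $a_i\operatorname{sign}\xi_i$. Here $0\le a_i\le b(2+|\xi_i|)$, and the signs are independent of $(a,|\xi|)$.

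For any function $F$ and any $L'$-Lipschitz $h$,
$$\sup_g\{F(g)+h(g_i)\}+\sup_g\{F(g)-h(g_i)\}\le\sup_{g,g'}\{F(g)+F(g')+L'|g_i-g_i'|\},$$
with equality for $h(t)=L't$. Applying this to one sign at a time replaces the random sum by $bL\langle2\operatorname{sign}\xi+\xi,g\rangle$. Since $\operatorname{sign}\xi=E(\xi\mid\operatorname{sign}\xi)$, convexity lets us replace $2\operatorname{sign}\xi+\xi$ by $3\xi$. ∎

Lemma 2 and (5) give $G\le CG_\xi$. The reverse inequality relies on Condition 1.

**Lemma 3:** If $X=z$ or $X=z^2-1$, then $G_X\ge c$ and $G_\xi\le CG_X$.

*Proof:* Write $x_{[k]}=x_1+\dots+x_k$. Hölder's inequality with the second and fourth moments gives $E|X_{[k]}|\ge c_0\sqrt k$ for some universal $c_0\in(0,1]$.

*Step 1: one chain.* We show that for $a_0,\dots,a_\ell\in[-\infty,\infty)$, not all $-\infty$,
$$E\max_k(a_k+\xi_{[k]})\le E\max_k(a_k+CX_{[k]})+C.\tag{6}$$
We apply Lindeberg replacement to a smoothed maximum, as in Chatterjee (2005). Let
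$$F(x)=2\log\sum_k\exp\{(a_k+x_{[k]})/2\}.$$
As a function of one coordinate, $F$ has the form $\text{const}+2\log(1-\alpha+\alpha e^{t/2})$. Hence $e^{-|t|/2}F''(0)\le F''(t)\le e^{|t|/2}F''(0)$. Integrating twice gives, in that coordinate,
$$EF(\xi_i)-F(0)\le4F''(0)E(e^{|\xi_i|/2}-1-|\xi_i|/2)=2F''(0),$$
$$EF(4X_i)-F(0)\ge4F''(0)(2E|X_i|-1)\ge2F''(0).$$
The last step uses $E|X_i|\ge3/4$. Replacing the coordinates one at a time, the left side of (6) is at most $EF(\xi)\le EF(4X)$.

Now fix $x$. Draw $k,k'$ independently with probabilities proportional to $\exp\{(a_k+x_{[k]})/2\}$. Then $F(x)=E(a_k+x_{[k]})+2H$, where $H$ is the entropy of $k$. Comparison with probabilities proportional to $(1+|k-k'|)^{-2}$ gives $H\le C+2E|k-k'|^{1/2}$.

Let $X'$ be an independent copy of $X$. We use $\max(\alpha,\beta)=(\alpha+\beta+|\alpha-\beta|)/2$ and the inequality $E|d+V|\ge E|V|/2$, valid for constant $d$ and centered $V$. Restricting the maximum to $\{k,k'\}$ gives
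$$E\max_j(a_j+x_{[j]}+AX'_{[j]})\ge E(a_k+x_{[k]})+\tfrac14Ac_0E|k-k'|^{1/2}.$$
For $A=16/c_0$, the right side is at least $F(x)-C$. Set $x=4X$. By convexity we may replace $4X+AX'$ by $(4+A)X$, which proves (6).

*Step 2: the whole list.* Let $\omega$ be the largest number of pairwise incomparable classes. By Dilworth's theorem, the coordinates split into $\omega$ chains. Each model meets each chain in an initial segment. Apply (6) to one chain at a time, conditionally on the noise in the others. For every real function $\psi$ on $\mathcal L$, this gives
$$E\max_S\{\langle\xi,1_S\rangle-\psi(S)\}\le E\max_S\{C\langle X,1_S\rangle-\psi(S)\}+C\omega.\tag{7}$$
The maximizing sets in Lemma 1 are nested, so
$$\max_g\{\langle x,g\rangle-\|g-f\|^2\}=\int_0^1\max_S\sum_{i\in S}(x_i+2f_i-2a)\,da-\|f\|^2.$$
Applying (7) for each $a$, and then (5), gives $G_\xi\le CG_X+C\omega$.

*Step 3: the bound $G_X\ge c\omega$.* Take incomparable classes $B_1,\dots,B_\omega$. Let $f$ equal $1/2$ on these classes, 1 on coordinates strictly below one of them, and 0 elsewhere. Obtain $g\in\mathcal W$ by moving the value on each $B_j$ by $c_0/(2|B_j|^{1/2})$, in the direction of $\sum_{i\in B_j}X_i$. Each class contributes at least $c_0^2/4$ in expectation. ∎

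### A risk bound for the combined estimator

Fix $\rho>0$ and put
$$\hat u=\min(1,\rho/\bar x),\qquad u=\min(1,\rho/\bar m),\qquad\Delta=u-\hat u,$$
where $x=y^2$. The difficulty is that the noise in $x_i$ grows with $|\theta_i|$. The next proof spreads this noise over the coordinates below $i$.

**Lemma 4:** There is a universal $C_0\ge1$ such that, with $A=C_0(1+\sqrt\rho)$ and any $\varepsilon\ge0$,
$$E\Big[\langle yz-1,\Delta\rangle+\frac\rho{16}\|\Delta\|^2-\varepsilon\sum_i(1-\hat u_i)\Big]\le\Gamma(\rho,\varepsilon),$$
where
$$\Gamma(\rho,\varepsilon)=2\sup_fE\max_g\Big\{A\langle\xi,g-f\rangle-\frac\rho8\|g-f\|^2-\frac\varepsilon2\sum_ig_i\Big\}.$$

*Proof:* *Step 1: a transport plan.* We have $\sum_Sm_i\le\sum_S\bar m_i$ for every lower set $S$, with equality for the full set. By the supply and demand form of the max-flow min-cut theorem, there are $\kappa_{ij}\ge0$, supported on $j\preceq i$, with row sums $m_i$ and column sums $\bar m_j$. The terms of
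$$\sum_{i,j}\kappa_{ij}(\bar m_j-\bar m_i)=\langle\bar m-m,\bar m\rangle=0$$
are nonnegative. Hence $\kappa_{ij}>0$ implies $\bar m_j=\bar m_i$, and so $u_j=u_i$.

Let $Q_{ij}=\kappa_{ij}/m_i$. Then $Q$ is a stochastic matrix and $Q^\top m=\bar m$. Since $\hat u_j\le\hat u_i$ for $j\preceq i$, we also have $Q\Delta-\Delta\ge0$.

*Step 2: a basic inequality.* Lemma 1 gives
$$0\le\langle x,\Delta\rangle+\rho\sum_i\log(\hat u_i/u_i).$$
We have $\bar m_i\Delta_i\le\rho\Delta_i/u_i$. This is an equality if $u_i<1$, and otherwise $\bar m_i\le\rho$ and $\Delta_i\ge0$. Put $L=\sum_i\{(\hat u_i/u_i)^{1/2}-1\}^2$. Using $t-1-\log t\ge(\sqrt t-1)^2$, we obtain
$$\langle m,Q\Delta-\Delta\rangle+\rho L\le\langle x-m,\Delta\rangle.$$
Since $x-m=2\theta z+z^2-1$ and $yz-1=\theta z+z^2-1$, it follows that
$$\langle yz-1,\Delta\rangle\le\langle3\theta z+2(z^2-1),\Delta\rangle-\langle m,Q\Delta-\Delta\rangle-\rho L.\tag{8}$$

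*Step 3: moving the noise.* Let $e=(\hat u-4u)_+$. If $e_j>0$, then $\bar m_j=\rho/u_j$ and the $j$th term of $L$ is at least $e_j/(4u_j)$. Thus $\rho L\ge\langle\bar m,e\rangle/4=\langle m,Qe\rangle/4$. The vector $b=Q(\Delta+e)-\Delta$ is therefore nonnegative and satisfies
$$\langle m,b\rangle/8\le\langle m,Q\Delta-\Delta\rangle+\rho L/2.$$
Let $z'=z1_{\{|z|\le|\theta|/24\}}$. Since $3|\theta z'|\le m/8$,
$$3\langle\theta z',\Delta\rangle\le3\langle\theta z',Q(\Delta+e)\rangle+\langle m,b\rangle/8.$$
Substituting in (8) gives
$$\langle yz-1,\Delta\rangle\le\langle\eta,\Delta\rangle+3\langle\theta z',Q(\Delta+e)\rangle-\rho L/2,\tag{9}$$
where $\eta=3\theta(z-z')+2(z^2-1)$. The $\eta_i$ are independent and centered, and $|\eta_i|\le74z_i^2+2$ whatever the value of $\theta$.

*Step 4: comparison.* Put $g=1-\sqrt{\hat u}$ and $f=1-\sqrt u$. Both belong to $\mathcal W$, and $\|\Delta\|^2/4\le\|g-f\|^2\le L$ and $g\le1-\hat u$. The coordinate $\Delta_j=u_j-(1-g_j)^2$ is a 2-Lipschitz function of $g_j$. Also $\Delta_j+e_j=\sqrt{u_j}\,h_j(g_j)$, where
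$$h_j(t)=\big[u_j-\min\{(1-t)^2,4u_j\}\big]/\sqrt{u_j}$$
is 4-Lipschitz.

Let $V=\operatorname{diag}(\theta)\,Q\operatorname{diag}(\sqrt u)$ and $\psi(g)=\rho\|g-f\|^2/8+\varepsilon\sum g_i/2$. By (9), the random variable in the lemma is at most
$$\{\langle\eta,\Delta\rangle-\psi(g)\}+\{3\langle V^\top z',h(g)\rangle-\psi(g)\}.$$
Maximize each part over $g\in\mathcal W$ and take expectations. Lemma 2 applies to the first part directly.

For the second part, $z'=E(z\mid z')$, so Jensen's inequality lets us replace $z'$ by $z$. For every vector $v$,
$$\|Vv\|^2\le\sum_{i,j}m_iQ_{ij}u_jv_j^2=\sum_j\bar m_ju_jv_j^2\le\rho\|v\|^2.$$
By adding an independent Gaussian vector we may therefore replace $V^\top z$ by $\sqrt\rho\,z$, and Lemma 2 applies again. Both resulting bounds are nondecreasing in the coefficient of $\xi$, being even convex functions of it. Each is thus at most $\Gamma/2$ for suitable $C_0$. ∎

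Define $\Lambda(t)=E\max_{S\in\mathcal L}\sum_{i\in S}(\xi_i-t)$.

**Lemma 5:** For all $\theta$ and $0\le\varepsilon\le1$,
$$R(\theta,\delta_0)\le R^*+CG,\qquad R(\theta,\delta_\varepsilon)\le(1+4\varepsilon)R^*+C\Lambda(c\varepsilon)+C.$$

*Proof:* Condition on $s^2$ and take $\rho=(1+\varepsilon)s^2$. The loss of $(1-v)y$ equals
$$\|z\|^2+\sum_i(v_i^2x_i-2\rho v_i)-2\langle yz-\rho,v\rangle.$$
By Lemma 1,
$$\|\delta_\varepsilon-\theta\|^2-\|(1-u)y-\theta\|^2\le2\langle yz-\rho,\Delta\rangle.\tag{10}$$
We decompose the inner product as
$$\langle yz-1,\Delta\rangle-\varepsilon\sum(1-\hat u_i)+\varepsilon\sum(1-u_i)+(1+\varepsilon)(1-s^2)\sum\Delta_i.$$
The last term is at most $\rho\|\Delta\|^2/16+8p(1-s^2)^2/s^2$. The third is at most $\varepsilon R^*+p\varepsilon(1-\rho)_+\le\varepsilon R^*+p(1-s^2)^2$.

Since $u$ is constant on the level sets of $\bar m$, (4) shows that $(1-u)y$ has risk $R^*+\sum\bar m_i(u_i-u_i^*)^2$. Let $u^\circ=\min\{1,(1+\varepsilon)/\bar m\}$. Then
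$$0\le u^\circ-u^*\le\min(\varepsilon/\bar m,\,1-u^*),\qquad|u-u^\circ|\le2|1-s^2|/\bar m.$$
This risk is therefore at most $(1+2\varepsilon)R^*+8p(1-s^2)^2$.

When the variance is estimated, $E(1-s^2)^2=2/\nu$ and $E\{(1-s^2)^2/s^2\}=2/(\nu-2)$. Condition 2 and Lemma 4 now give
$$R(\theta,\delta_\varepsilon)\le(1+4\varepsilon)R^*+2E\Gamma(\rho,\varepsilon)+C.$$
By (5) and Lemma 3, $\Gamma(\rho,0)\le C(\rho+1/\rho)G$. This proves the first claim, because $Es^{-2}\le3$ and $G\ge c$.

Dropping the quadratic term in $\Gamma$ gives $\Gamma(\rho,\varepsilon)\le2A\Lambda(\varepsilon/(2A))$. On $\{s^2\le2\}$ this is at most $C\Lambda(c\varepsilon)$. On $\{s^2>2\}$ it is at most $Ap\le Cp(1-s^2)^2$, which has bounded expectation. ∎

### Proof of Theorem 1

The upper bound on the regret is in Lemma 5.

For the lower bound, let $u_g=\{(2-g)/8\}^{1/2}$ for $g\in\mathcal W$. Then $1-u_g\in\mathcal W$ and $8^{-1/2}\le u_g\le1/2$. Fix $f\in\mathcal W$ and use the prior $\theta=\tau\zeta$, where $\zeta\sim N(0,I_p)$ and $\tau^2=1/u_f-1\ge1$. The Bayes estimator is $(1-u_f)y$. By (4), for every $g\in\mathcal W$,
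$$
\begin{aligned}
R(\theta,(1-u_f)y)-R(\theta,(1-u_g)y)&=\langle\tau^2(\zeta^2-1),u_f^2-u_g^2\rangle-\sum_i\frac{(u_{f,i}-u_{g,i})^2}{u_{f,i}}\\
&\ge\tfrac18\{\langle\tau^2(\zeta^2-1),g-f\rangle-\|g-f\|^2\}.
\end{aligned}
$$
Maximize over $g$ and average over the prior. The result is a lower bound for $\mathcal M$. Shrinking independent centered coordinates cannot increase the expectation of a convex function, so we may replace $\tau^2$ by 1. Taking the supremum over $f$ and using Lemmas 3 and 2,
$$\mathcal M\ge G_{z^2-1}/8\ge cG_\xi\ge cG.$$

Finally take $\rho=1$. Remark (2) in section 4 gives $D(\theta)=E\langle yz-1,\hat w\rangle=E\langle yz-1,\Delta\rangle$. Lemma 4 bounds this by $\Gamma(1,0)\le CG$. By (10), the regret of $\delta_0$ with known variance is at most $2D(\theta)$. Hence $\sup_\theta D(\theta)\ge\mathcal M/2\ge cG$. ∎

*Proof of (1):* The map $y\mapsto\hat w$ is locally Lipschitz with polynomially bounded derivative. Stein's identity gives $D=E\sum_iy_i\,\partial\hat w_i/\partial y_i$. Almost surely, no two disjoint sets have equal averages of $x$ and no average equals 1. The level sets of $\bar x$ are then locally constant. A level set $B$ with $\bar x_B>1$ contributes $\sum_{i\in B}2y_i^2/(|B|\bar x_B^2)=2/\bar x_B$, and the others contribute zero. ∎

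### Proof of Theorem 2

For $\beta=t/4$ we have $\log Ee^{\beta\xi_i}\le2\beta^2$. Therefore
$$\Lambda(t)\le\beta^{-1}\log\sum_Se^{(2\beta^2-\beta t)|S|}=(4/t)Z(t^2/8).$$
With Lemma 5, this proves (2).

For (3), draw $S\in\mathcal L$ with probability $e^{-t|S|-Z(t)}$. Its entropy is $H=Z(t)+tE|S|$. Given $S$, let the $\theta_i$ be independent $N(0,v)$ on $S$ and zero elsewhere, with $v=\sqrt t$. Comparison with the law $N(0,I_p)$ bounds the mutual information between $S$ and $y$ by
$$\tfrac12\{v-\log(1+v)\}E|S|\le H/4.$$
The conditional entropy of $S$ given $y$ is thus at least $3H/4$.

Let $P_i=P(i\in S\mid y)$, $S_0=\{i:P_i>1/2\}$ and $h=E|S\triangle S_0|$. Then $h\le2\sum_iEP_i(1-P_i)$. To bound $h$ from below, we construct a distribution on $\mathcal L$ that depends only on $y$.

Visit the classes in an order compatible with $\preceq$. Call a class eligible if all classes strictly below it have been taken. Put $\gamma=t/24$. Take an eligible class $B$ with probability $1-\gamma$ if $B\subset S_0$, and with probability $\gamma e^{-t|B|}$ otherwise. Take no other classes. The negative log probability of producing $S$ is at most
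$$\{1+\log(1/\gamma)\}|S\triangle S_0|+2\gamma|S|+2\gamma\sum_Be^{-t|B|},$$
where $B$ runs over the minimal classes outside $S$.

Any collection of these classes can be added to $S$ to give another model. Hence $e^{-t|S|}\prod_B(1+e^{-t|B|})\le e^{Z(t)}$, and the last sum is at most $2\{Z(t)+t|S|\}$. Conditional entropy is at most the expected negative log probability, so
$$3H/4\le\{1+\log(1/\gamma)\}h+6\gamma H/t.$$
It follows that $h\ge H/\{2\log(24e/t)\}\ge c\sqrt t\,H$.

Put $a=v/(1+v)$. Given $(y,S)$, the posterior mean of $\theta$ is $a1_Sy$. The Bayes risk is therefore
$$aE|S|+a^2\sum_iE\{y_i^2P_i(1-P_i)\}.$$
Let $\alpha$ be the probability of $i\in S$ given all coordinates except $y_i$, and let $\phi_1$ be the $N(0,1+v)$ density. Conditionally on those coordinates, $y_i^2P_i(1-P_i)$ has mean
$$\alpha(1-\alpha)\int\frac{r^2\phi(r)\phi_1(r)}{(1-\alpha)\phi(r)+\alpha\phi_1(r)}\,dr\ge\frac{\alpha(1-\alpha)}{\sqrt2},$$
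because $\min(\phi,\phi_1)\ge\phi/\sqrt2$. The conditional mean of $P_i(1-P_i)$ is at most $\alpha(1-\alpha)$. Thus the Bayes risk is at least
$$aE|S|+a^2h/\sqrt8\ge aE|S|+c_1t^{3/2}H$$
for a universal $c_1>0$. On the other hand, $a1_S\in\mathcal W$ gives $ER^*\le aE|S|\le H/\sqrt t$. The Bayes risk therefore exceeds $(1+c_1t^2/2)ER^*$ by at least $c_1t^{3/2}H/2\ge c_1t^2Z(t)/2$. This proves (3).

Inequality (3) and the monotonicity of $Z$ show that (a) implies (b). Inequality (2), with $\varepsilon_k\to0$ slowly enough, shows that (b) implies (c). Clearly (c) implies (a). ∎

### Proof of Theorem 3

*Step 1: a bound on the Boolean lattice.* Index $\xi$ by the subsets of a set of size $q\ge1$. We claim that for $0\le t\le1$,
$$E\max_S\sum_{T\in S}(\xi_T-t)\le C2^qq^{-1/2}e^{-ct^2q},\tag{11}$$
where $S$ runs over the lower sets. For $|T|=k$, let
$$V_T=\frac1{k+1}\sum_{T'\supset T,\,|T'|=k+1}\xi_{T'}^+-\frac1{q-k+1}\sum_{T'\subset T,\,|T'|=k-1}\xi_{T'}^- .$$
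This shares each positive part equally among lower neighbors, and each negative part equally among upper neighbors. Hence $\sum_S\xi_T\le\xi_\emptyset^++\sum_SV_T$ for every lower set $S$. The left side of (11) is thus at most $1/2+2^qE(V_T-t)_+$, where $T$ is now uniformly random.

The event $k\notin[q/4,3q/4]$ contributes at most $qe^{-q/8}$ to this expectation. On its complement, given $T$, the variable $V_T$ is a sum of $q$ independent subexponential variables with coefficients at most $4/q$. Its mean is
$$\frac{(q+1)(q-2k)}{2(k+1)(q-k+1)}\le\frac{16|q-2k|}q.$$
The usual moment generating function bounds give
$$E\big[e^{\beta V_T};\,q/4\le k\le3q/4\big]\le2e^{C\beta^2/q},\qquad0\le\beta\le q/8.$$
Now use $(V_T-t)_+\le e^{\beta(V_T-t)}/\beta$ with $\beta=c(\sqrt q+tq)$ and $c$ small. This proves (11). Omitting the coordinate $T=\emptyset$ increases the left side by at most 1.

*Step 2: the lower bound in (a).* Antichains are a standard source of lower bounds in isotonic regression (see Han et al., 2019), and we use a stack of them. Put $a_T=\min\{1,\sqrt{d_T/\Phi}\}$. Call a nonempty term central if $\big||T|-\Phi/2\big|\le2\sqrt\Phi$. Central terms have $\ell\le5\sqrt\Phi$ different sizes.

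Divide $[0,1]$ into $\ell$ equal intervals and assign them to these sizes in decreasing order. Let $f$ take the corresponding midpoints on central terms, the value 1 on smaller terms, and 0 on larger terms. Move the value on each central term by $\min\{1/(2\ell),1/(4\sqrt{d_T})\}$, in the direction of the sum of $z$ over that term. The resulting vector lies in $\mathcal W$, and we obtain
$$G\ge c\sum_{T\text{ central}}a_T.$$

Let $q$ be the number of two-level factors. There are two cases.

If $\Phi-q>\sqrt\Phi$, at least half of all terms have $d_T\ge2^{\sqrt\Phi/2}\ge c\Phi$. By Chebyshev's inequality, at most $1/16$ of all terms have sizes outside the central range. The central sum is therefore at least $c2^\Phi$.

If $\Phi-q\le\sqrt\Phi$, then $q\ge c\Phi$. Group the terms by the factors with more than two levels that they contain. Each group is a Boolean lattice of $2^q$ terms with a common dimension $d$. By Chebyshev's inequality, at least a quarter of each group is central.

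In both cases the central sum is at least $c\sum_Ta_T$.

*Step 3: the upper bound in (a).* Dropping order constraints between groups of terms can only increase $G$. A term on its own contributes at most $1/4$, so $G\le2^\Phi/4$. This settles the first case.

In the second case, a group contributes at most $2^q/4$. Dropping the quadratic term and using Lemma 2 and (11), it also contributes at most $C2^q\sqrt{d/q}$. Summing over the groups gives $G\le C\sum_Ta_T$.

*Step 4: part (b).* The upper bound follows from Lemma 5 and (11).

For the lower bound, fix $1\le k\le(\Phi+1)/2$ and put $b=\binom\Phi k$ and $B=\sum_{1\le j<k}\binom\Phi j$. Give the coefficients independent centered normal priors. The variance is $\tau^2$ for $|T|<k$, 1 for $|T|=k$, and 0 for $|T|>k$. As $\tau\to\infty$, the Bayes risk tends to $B+b/2$.

The weights $1$, $\theta_T^2/(1+\theta_T^2)$ and $0$ on these three groups belong to $\mathcal W$. By strict concavity, $ER^*\le B+(1/2-c_2)b$ for a universal $c_2>0$. The supremum in (b) is thus at least $c_2b-4\varepsilon(B+b)$.

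For $\varepsilon\le c_2/16$, choose $k=\lfloor(\Phi+1)/2-4\varepsilon\Phi/c_2\rfloor\ge1$. If $\varepsilon>0$, a geometric series gives $B+b\le b\Phi/(\Phi-2k+1)\le c_2b/(8\varepsilon)$. In all cases the supremum is at least $c_2b/2$. Stirling's formula gives $b\ge cN\Phi^{-1/2}e^{-C\varepsilon^2\Phi}$. ∎

### Proof of Theorem 4

Let $p=q+d$ with $d=qM^2$, where $M$ is a large integer. The list consists of $\emptyset$, the full model, and $\{1\},\dots,\{q\}$. Its averages are $(1-u)y$, with
$$u_i=a-\beta_i\ \ (i\le q),\qquad u_i=a\ \ (i>q),\qquad\beta\ge0,\qquad\sum_i\beta_i\le a\le1.$$

*Step 1: the minimax regret.* Let $m_{(1)}$ and $m_{(2)}$ be the two largest of $m_1,\dots,m_q$. By (4), setting $\beta=0$ raises the risk by at most
$$\sum_{i\le q}m_i\min(a^2,2a\beta_i)\le a^2(m_{(1)}+m_{(2)}).$$
Setting $u_i=0$ at those two coordinates then lowers it by at least $a^2(m_{(1)}+m_{(2)})-4$. Rounding $a$ down to a multiple of $1/q$ costs at most 2 on the first $q$ coordinates. On those coordinates, one of at most $q^3$ fixed diagonal estimators is therefore within 6 of the best average.

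For any $k$ diagonal estimators with entries in $[0,1]$, exponential weighting has risk within $8\log k$ of the best of them (Dalalyan and Salmon, 2012). On the other $d$ coordinates, the James–Stein estimator has risk within 2 of the best multiple of $y$ (Donoho and Johnstone, 1995). Hence $\mathcal M\le24\log q+8$.

*Step 2: Mallows averaging.* Take $\theta_i=M$ for $i\le q$ and $\theta_i=0$ otherwise. Let $M\to\infty$ with $q$ fixed, and put $\gamma=q/(q-1)$. On the face $\sum\beta_i=a$, the risk is minimized at $a=a_0$ and $u_1=\dots=u_q=u_0=a_0/\gamma$. Here $a_0\to\gamma^2/(1+\gamma^2)\le0.8$, so the limit of $u_0$ lies in $[0.4,0.5]$. This point is interior to the face. It is the global minimizer, because $u_0m_i>1$ for $i\le q$ makes the derivative positive in directions that leave the face.

Parametrize the face by $u_i=u_0+h_i/M$ for $i\le q$. Then $a=a_0+\gamma t/\sqrt d$, where $t=q^{-1/2}\sum h_i$. Let $\zeta=d^{-1/2}\sum_{i>q}(z_i^2-1)$. The event that $|\zeta|,|z_1|,\dots,|z_q|\le\log M$ fails with probability smaller than any negative power of $M$. Its complement therefore contributes $o(1)$ to the regret.

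On this event, the increment of the Mallows criterion from $h=0$ is
$$\|h\|^2+\gamma^2t^2+4u_0\sum_{i\le q}z_ih_i+2a_0\gamma\zeta t,$$
with errors $O(\log^2M/M)$ in the coefficients. The increment of the loss is this expression minus $2\sum_{i\le q}z_ih_i+2\gamma\zeta t$, to the same accuracy. The minimizer of the criterion is $O(\log M)$. For large $M$ it is therefore feasible, and it is the global minimizer because $u_iy_i^2>1$ for $i\le q$.

In the $q-1$ directions orthogonal to $(1,\dots,1)$, the minimizer is asymptotically $h=-2u_0z$. These directions contribute $4u_0(1-u_0)(q-1)+o(1)$ to the regret, and the limit of this is at least $0.96(q-1)$. The remaining direction contributes at least $-C$, since all its coefficients are bounded. For large $M$, the regret is thus at least $0.9q-C$. ∎
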